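# Optimal Convex Recovery of Sparse Signals in Sparse Noise from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernoulli–Gaussian signal is observed through an IID Gaussian matrix in Bernoulli–Gaussian noise. We study all convex programs that involve the matrix only through the residual. The objective may depend arbitrarily on the observations and on the model parameters. The smallest compression ratio at which such a program can recover the signal in the large system limit is determined exactly. It is attained by an observation-dependent quantile loss with a reverse Huber penalty. When the penalty must be the $\ell_1$-norm, the optimum is also determined, and a linear program attains it. Both thresholds lie strictly below that of optimally tuned $\ell_1$–$\ell_1$ minimization, by a factor that is unbounded over the parameters. A strict gain remains possible when the law of the noise amplitudes is unknown, provided that the two densities and the signal power are known.

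## I. Introduction

A sparse vector $x\in\mathbb R^N$ can sometimes be recovered exactly from noisy measurements

$$y=Ax+w\in\mathbb R^M$$

if the noise $w$ is sparse too [2]. Vehkaperä, Kabashima and Chatterjee [1] consider estimators that minimize $C_{y,A}(\xi)+\lambda\|\xi\|_1$, where the convex cost may depend on $y$ and $A$. They then choose $C_{y,A}(\xi)=\|y-A\xi\|_1$ and use the replica method to find the critical compression ratio $\alpha=M/N$ for Gaussian $A$. It depends on $\lambda$ and on the densities $\rho_x,\rho_w$ of signal and noise, but not on their variances.

This transition is now understood rigorously [3]–[6]. For a standard normal $G$, put

$$\Delta_\rho(\tau)=\rho(1+\tau^2)+(1-\rho)\mathsf E(|G|-\tau)_+^2,\qquad \delta(\rho)=\min_{\tau\ge0}\Delta_\rho(\tau),$$

and write $\delta_x=\delta(\rho_x)$, $\delta_w=\delta(\rho_w)$. With the best $\lambda$, recovery sets in at [6, Eq. (1.12)]

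$$\alpha_1=\frac{\delta_x}{1-\delta_w}.$$

For $\alpha=1/2$ and $\rho_w=0.1$, this gives the critical density $\rho_x\approx0.103$ found in [1].

The cost $\|y-A\xi\|_1$ depends on $y$ only through the residual, although the formulation in [1] permits more. This raises three questions.

1. What is the best threshold among all convex objectives, when they may depend freely on $y$?
2. What is the best threshold if the $\ell_1$ penalty is kept?
3. Does an improvement require knowledge of the noise amplitudes?

We answer the first two by exact formulas, each with a matching program and lower bound. The answer to the third is no, if the densities and the signal power are known.

The closest earlier results concern narrower classes or other models. Bellec and Koriyama [6] give the recovery threshold of a fixed separable residual loss and separable penalty. Celentano and Montanari [9] bound the error of least squares with general convex penalties, under a width condition. For dense signals, Compton and Schramm [11] show that separable convex residual losses need order $(1-\rho_w)^{-2}$ samples per unknown. Optimal separable losses are derived for regression in [7] and for binary observations in [8]. Our lower bound assumes no separability, symmetry or smoothness, and it covers dependence on the whole vector $y$.

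Several ingredients are borrowed. Obtaining an optimal convex loss by projecting onto a monotone cone follows Feng et al. [10]. The Hilbert space formulation is in the spirit of [6], and convex hulls of rearrangements appear in [9]. The quantile loss is due to Koenker and Bassett [12] and the reverse Huber penalty to Owen [13]. Rejecting large observations is a familiar heuristic; see, for example, [14].

## II. Problem Formulation and Methods

Let $A$, $x$ and $w$ be independent, and let $A$ have IID $\mathcal N(0,1/N)$ entries. The entries of $x$ are IID copies of $X$, which is $\mathcal N(0,\sigma_x^2)$ with probability $\rho_x\in(0,1)$ and zero otherwise. The noise variable $W$ is defined likewise from $\rho_w\in(0,1)$ and $\sigma_w^2$. We rescale so that $\mathsf EX^2=1$. The nonzero noise entries then have variance

$$\nu=\sigma_w^2/(\rho_x\sigma_x^2)\in(0,\infty).$$

We let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$, and "w.h.p." means with probability tending to one. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the $L^2$ norm of a random variable. The standard normal density and tail function are $\varphi$ and $Q$.

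### A. Convex Programs

An *admissible program* has the form

$$\min_{\xi\in\mathbb R^N}F(\xi,\,y-A\xi;\,y),\tag{1}$$

where $F$ is Borel with values in $(-\infty,\infty]$, and $F(\xi,\omega;y)$ is convex and lower semicontinuous in $(\xi,\omega)$ for each $y$. The function $F$ may depend on the dimensions and on all model parameters. We treat two cases together:

- **cvx:** all admissible programs;
- **lp:** those with $F=C(\omega;y)+\lambda(y)\|\xi\|_1$ and $\lambda\ge0$. The cost $C$ may take negative values.

Some restriction on the use of $A$ is necessary, since any estimator $\hat x(y,A)$ minimizes the convex function $\|\xi-\hat x(y,A)\|^2$.

A program is *$\varepsilon$-accurate* on an instance if it has a minimizer and every minimizer satisfies $\|\xi-x\|^2\le\varepsilon N$. Probability spaces are completed, so such events are measurable.

### B. Gaussian Comparison

Put $z=Ax$, and let $h^\perp$ be the component of $h$ orthogonal to $x$. Ignoring the negligible event $x=0$, we can write

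$$Ah=z\frac{\langle x,h\rangle}{\|x\|^2}+\frac{\Gamma h^\perp}{\sqrt N},\tag{2}$$

where $\Gamma$ is a standard Gaussian matrix independent of $(x,z,w)$. Given $x$, the vector $z$ is $\mathcal N(0,N^{-1}\|x\|^2I)$.

Now replace $z$ by an independent $\mathcal N(0,I)$ vector, and define $A$ by (2). Since $\|x\|^2/N=1+O_P(N^{-1/2})$ and $M=O(N)$, the log-likelihood ratio of the two models is bounded in probability under both. Hence the same events hold w.h.p. in both. All proofs use the second model, in which $x,z,w,\Gamma$ are independent and $y=z+w$.

**Gordon's inequality** ([15]; see also [16]). *Let $\Gamma,g,g'$ have IID standard normal entries. Let $a(s)$, $b(s')$ and $\psi(s,s')$ be continuous on compact index sets. For every $c$,*

$$\Pr\Big\{\min_s\max_{s'}\big[b^{\mathsf T}\Gamma a+\psi\big]<c\Big\}\le2\Pr\Big\{\min_s\max_{s'}\big[\|b\|\langle g,a\rangle+\|a\|\langle g',b\rangle+\psi\big]\le c\Big\}.$$

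It is usually stated with $a,b$ the identity maps. The same comparison gives this form, because the covariance difference $(\langle a_1,a_2\rangle-\|a_1\|\|a_2\|)(\langle b_1,b_2\rangle-\|b_1\|\|b_2\|)$ is nonnegative and vanishes when $a_1=a_2$.

## III. Results and Discussion

Let $G_x,G_w,Z$ be standard normal, with $X,W,G_x,G_w,Z$ independent, and put $Y=Z+W$.

*Signal side.* For $m\in\mathbb R$ and $\tau\ge0$, define

$$\chi(a)=\begin{cases}\max\{\tau,ma\}&\text{in case cvx},\\ \tau&\text{in case lp},\end{cases}\qquad P=\begin{cases}\operatorname{clip}(G_x;-\tau,\tau),&X=0,\\ \operatorname{sign}(X)\chi(|X|),&X\ne0.\end{cases}$$

Let $\tau_m\ge 0$ minimize the strictly convex function

$$\|G_x+mX-P\|^2=\rho_x+(1-\rho_x)\mathsf E(|G|-\tau)_+^2+\mathsf E\big[(\chi(|X|)-m|X|)^2;X\neq0\big].\tag{3}$$

Write $\chi_m,P_m$ for the resulting $\chi,P$. Put $H_m=G_x+mX-P_m$ and

$$e_m=\mathsf EG_xH_m=\rho_x+2(1-\rho_x)Q(\tau_m),\quad t_m=-\mathsf EXH_m,\quad r_m=\|H_m+t_mX\|.$$

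*Noise side.* Let $S=\sqrt{1+\nu}$ and $k=\sqrt\nu/S$. For a scalar $y$, define

$$p_0=(1-\rho_w)\varphi(y),\quad p_\pm=\frac{\rho_w}{S}\varphi\Big(\frac yS\Big)Q(\mp ky),\quad z_\pm=\frac y{S^2}\mp\frac{k\varphi(ky)}{Q(\mp ky)}.$$

Here $p_0,p_\pm$ are the joint densities of $Y$ and the events $W=0$, $\pm W>0$, and $z_\pm=\mathsf E[Z\mid Y=y,\pm W>0]$. For $r,t\ge0$, let $b_-(y)\le b_+(y)$ minimize

$$p_0\,\mathsf E\operatorname{dist}\big(ty+rG,[b_-,b_+]\big)^2+p_+(b_+-tz_+)^2+p_-(b_--tz_-)^2.\tag{4}$$

With $T=rG_w+tZ$, set

$$U_{r,t}=\begin{cases}b_\pm(Y),&\pm W>0,\\ \operatorname{clip}(T;b_-(Y),b_+(Y)),&W=0,\end{cases}\qquad n(r,t)=\|U_{r,t}\|.\tag{5}$$

The two thresholds are

$$\boxed{\;\alpha_\bullet=\sup_{m:\,t_m>0}\frac{e_m^2}{n(r_m,t_m)^2},\qquad\bullet\in\{\mathrm{cvx},\mathrm{lp}\}.\;}\tag{6}$$

**Proposition 1.** *Let $\alpha<\alpha_\bullet$. There is an $\varepsilon>0$, depending only on $\alpha,\rho_x,\rho_w,\nu$, such that every sequence of programs of case $\bullet$ is $\varepsilon$-accurate with probability tending to zero.*

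**Proposition 2.** *Let $\alpha>\alpha_\bullet$. There is an $m$ with $t_m>0$ such that $(r,t)=(r_m,t_m)$ satisfies*

$$\sqrt\alpha\,\mathsf E[U_{r,t}Z]=(m+t)\,n(r,t).\tag{7}$$

*For any such $m$, w.h.p. $x$ is the unique minimizer of*

$$\frac1{\sqrt\alpha\,n(r,t)}\sum_{i=1}^M\max_\pm\big\{b_\pm(y_i)(y-A\xi)_i\big\}+\sum_{j=1}^N\int_0^{|\xi_j|}\chi_m(a)\,da.\tag{8}$$

These propositions settle the first two questions. In case lp, (8) is a linear program of the same size as the one in [1]. It differs only in that the two slopes of each residual are chosen according to $y_i$. In case cvx with $m>0$, the penalty is linear near zero and quadratic beyond $\tau_m/m$. Coupling the coordinates cannot lower either threshold.

Program (8) uses the noise variance. The next one does not.

**Proposition 3.** *Keep the Bernoulli–Gaussian signal with $\mathsf EX^2=1$. There are $\alpha_0<\alpha_1$, $\lambda>0$ and $\gamma,q\in\mathbb R$, depending only on $\rho_x,\rho_w$, with the following property. Let $\alpha=\alpha_0$, and let the noise be IID, independent of $(A,x)$, with any law such that $\Pr\{W\ne0\}=\rho_w$. Then w.h.p. $x$ is the unique minimizer of*

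$$\|y-A\xi\|_1+\gamma\sum_{i=1}^M\sin(qy_i)\,(y-A\xi)_i+\lambda\|\xi\|_1.\tag{9}$$

*Consequently, $\alpha_{\rm cvx}\le\alpha_{\rm lp}\le\alpha_0<\alpha_1$ for every $\nu$.*

The gain given by this construction may be very small. When $\nu$ is known, the gain can be arbitrarily large. Define

$$I(\nu)=\mathsf E\frac{\varphi(\sqrt\nu G)^2}{Q(\sqrt\nu G)Q(-\sqrt\nu G)},\qquad c(\nu)=\frac{\nu+1/I(\nu)}{\nu+1}.$$

**Proposition 4.** *With the other parameters fixed,*

$$\lim_{\nu\to\infty}\alpha_{\rm cvx}=\lim_{\nu\to\infty}\alpha_{\rm lp}=\frac{\delta_x}{1-\rho_w},\tag{10}$$

$$\lim_{\rho_w\to1}(1-\rho_w)^2\alpha_{\rm cvx}=c(\nu)\rho_x,\qquad 1\le c(\nu)\le\frac\pi2.\tag{11}$$

To compare with $\alpha_1$, note that $0\le\mathsf E(|G|-\tau)_+^2-1+2\tau\mathsf E|G|\le\tau^2$. Optimizing over $\tau$ gives

$$\frac2\pi(1-\rho_w)^2\le1-\delta_w\le\frac{2}{\pi\rho_w}(1-\rho_w)^2.\tag{12}$$

The limit (10) is the threshold of basis pursuit applied to the clean measurements alone. It improves on $\alpha_1$ by a factor of at least $\pi\rho_w/(2(1-\rho_w))$. In the example $\alpha=1/2$, $\rho_w=0.1$, it raises the critical signal density from about $0.10$ to about $0.16$.

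The limit (11) lies in the oversampled regime, where $(1-\rho_w)^2\alpha_1\to(\pi/2)\delta_x$. Since $\delta_x\sim2\rho_x\ln(1/\rho_x)$ for small $\rho_x$, the best convex program removes the logarithmic factor in this limit. No admissible program removes the factor $(1-\rho_w)^{-2}$.

Proposition 1 does not cover multistage methods, such as reweighting by an earlier estimate. It also does not identify the smallest error below the threshold.

## IV. Analysis

The *sample* of a function of $(X,G_x)$ is the vector of its values at $(x_j,g_{x,j})$, $j\le N$. The sample of a function of $(Z,W,G_w)$ is defined likewise from $(z_i,w_i,g_{w,i})$, $i\le M$. Here $g_x,g_w$ are independent standard Gaussian vectors.

### A. Two Projections

Call two random variables $U,W$ *comonotone* if $(U-\tilde U)(W-\tilde W)\ge0$ almost surely for an independent copy $(\tilde U,\tilde W)$. Their joint support is then a monotone set. In particular, $U$ is a nondecreasing function of $W$ outside countably many values of $W$.

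Let $\mathcal C_w\subset L^2(Z,W,G_w)$ consist of the variables that are comonotone with $W$ conditionally on $Y$. In case cvx, let $\mathcal C_x\subset L^2(X,G_x)$ consist of those comonotone with $X$. In case lp, let it consist of those $P$ with $P\in\tau\,\partial|X|$ for some constant $\tau\ge0$. These are closed convex cones, and their polars are denoted $\mathcal C_x^\circ,\mathcal C_w^\circ$.

**Lemma 1.** *The projection of $G_x+mX$ onto $\mathcal C_x$ is $P_m$. For $r,t\ge0$, the projection of $T=rG_w+tZ$ onto $\mathcal C_w$ is $U_{r,t}$.*

*Proof.* In case lp, minimize pointwise for fixed $\tau$, and then over $\tau$.

In case cvx, uniqueness makes the projection odd in $(X,G_x)$. Let $\tau$ be its essential supremum on $\{X=0\}$. It lies in $[-\tau,\tau]$ there, and on $\{X>0\}$ it is a function of $X$ that is at least $\tau$. Pointwise minimization under these constraints gives $P$, which belongs to $\mathcal C_x$.

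Now take $U\in\mathcal C_w$ and condition on $Y$. On $\{W>0\}$, $U$ is a nondecreasing function of $W$, while $\mathsf E[T\mid Y,W]=t(Y-W)$ is nonincreasing. Their covariance on this event is therefore nonpositive. Replacing $U$ there by its conditional mean $b_+(Y)$ does not increase $\|T-U\|$. The same holds on $\{W<0\}$, with mean $b_-(Y)$.

On $\{W=0\}$, comonotonicity gives $b_-\le U\le b_+$, so clipping $T$ is at least as good. The resulting variable is in $\mathcal C_w$ and has the form (5). Its conditional squared error, multiplied by the density of $Y$, equals (4) up to a term free of $b_\pm$. ∎

We collect some consequences. Projections are nonexpansive, so $e_m,r_m,t_m$ are continuous, and $n$ is positively homogeneous and $1$-Lipschitz. By Moreau's decomposition, $H_m\in\mathcal C_x^\circ$, $T-U_{r,t}\in\mathcal C_w^\circ$ and $\mathsf EH_mP_m=0$. Also,

$$n(r,t)^2=\mathsf E\,U_{r,t}T=\max_{U\in\mathcal C_w}\{2\mathsf EUT-\|U\|^2\}.\tag{13}$$

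On the signal side, $r_m^2\ge\rho_x$ and

$$\mathsf EP_mX=m+t_m,\quad\|H_m\|^2=r_m^2+t_m^2,\quad e_m=r_m^2+t_m(m+t_m).\tag{14}$$

Since $\mathsf EP_0H_m\le0$,

$$e_m\le\mathsf EH_0H_m\le\sqrt{\delta_x}\,\|H_m\|,\quad\text{with equality at }m=0.\tag{15}$$

The derivative of (3) at $\tau=0$ is negative when $m\ge0$, so $\tau_m>0$ there. It follows that $t_m=\tau_m\mathsf E|X|-m>0$ for $m\le0$. In case cvx, $t_m=\mathsf E[|X|(\tau_m-m|X|)_+]>0$ for all $m$.

Finally, $\mathcal C_w$ contains the subspace $L^2(Y)$, so $\mathsf E[U_{r,t}\mid Y]=\mathsf E[T\mid Y]$. Testing (13) with multiples of $Y$, and with constant slopes $b_+=-b_-$, gives

$$n(r,t)\ge t/S,\qquad n(r,t)^2\ge(1-\delta_w)(r^2+t^2).\tag{16}$$

### B. The Lower Bound

The idea is that a convex set which depends only on $y$, and is close to $(x,w)$, must also be close to averages of rearrangements of $(x,w)$. Below the threshold, this forces the set to contain a feasible point far from $x$.

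Let $\mathcal P_w$ consist of all $\hat W\in L^2(Z,W,G_w)$ such that, for almost every $y$,

$$\mathsf E[f(\hat W)\mid Y=y]\le\mathsf E[f(W)\mid Y=y]\quad\text{for all convex Lipschitz }f.$$

In case cvx, define $\mathcal P_x\subset L^2(X,G_x)$ in the same way, without conditioning. In case lp, let $\mathcal P_x=\{\hat X:\mathsf E|\hat X|\le\mathsf E|X|\}$. All these sets are convex.

**Lemma 2.** *Let $H\in\mathcal C_x^\circ$, $V\in\mathcal C_w^\circ$ and $\kappa>0$. There are $a>0$, $\hat X\in\mathcal P_x$ and $\hat W\in\mathcal P_w$ with*

$$\|\hat X-X-aH\|\le a\kappa,\qquad\|\hat W-W-aV\|\le a\kappa.$$

*Proof.* The sets $(\mathcal P_w-W)/a$ increase as $a\downarrow0$. The closure of their union is the polar of the normal cone of $\mathcal P_w$ at $W$. It therefore suffices to show that this normal cone lies in $\mathcal C_w$, and similarly for $X$.

Let $U$ be in the normal cone. Take a copy $(\tilde U,\tilde W)$ of $(U,W)$ that is conditionally independent of $(Z,W,G_w)$ given $Y$. Put $\Omega=\{(U-\tilde U)(W-\tilde W)<0\}$, and let $W'$ equal $\tilde W$ on $\Omega$ and $W$ elsewhere.

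By exchangeability, $W'$ and $W$ have the same law given $Y$. By Jensen's inequality, $\hat W=\mathsf E[W'\mid Z,W,G_w]\in\mathcal P_w$. Hence

$$0\ge\mathsf EU(\hat W-W)=\tfrac12\mathsf E\big[(U-\tilde U)(\tilde W-W);\Omega\big].$$

The integrand is positive on $\Omega$, so $\Omega$ is null and $U\in\mathcal C_w$.

The same argument handles $X$ in case cvx. In case lp, a normal vector $P$ satisfies $\|P\|_\infty\mathsf E|X|\le\mathsf EPX$, which forces $P\in\|P\|_\infty\partial|X|$. ∎

**Lemma 3.** *Let $K\subset\mathbb R^{N+M}$ be a nonempty closed convex set depending only on $y$, and let $D$ be the distance to $K$. Suppose that $\Pr\{D(x,w)\le b\sqrt N\mid y\}\ge p$ almost surely, for constants $b,p>0$. Let $\hat W\in\mathcal P_w$, and let $\hat X$ belong to the set $\mathcal P_x$ of case cvx. Then their samples satisfy*

$$D(\hat x,\hat w)\le(b+o_P(1))\sqrt N.$$

*Proof.* Let $\zeta$ be either $(x,w)$ or $(\hat x,\hat w)$. Its coordinates are independent given $y$. Let $\zeta^{(i)}$ result from replacing $\zeta_i$ by a conditionally independent copy $\tilde\zeta_i$.

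The convex function $D$ has a subgradient $s$ at $\zeta$ with $\|s\|\le1$, and $D(\zeta)-D(\zeta^{(i)})\le s_i(\zeta_i-\tilde\zeta_i)$. The Efron–Stein inequality [17, Thm. 3.1] gives

$$\operatorname{Var}(D(\zeta)\mid y)\le\sum_i\mathsf E\big[(D(\zeta)-D(\zeta^{(i)}))_+^2\mid y\big]\le\mathsf E\big[\max_i(\zeta_i-\tilde\zeta_i)^2\mid y\big].$$

The right side has expectation $o(N)$, because each coordinate has one of two fixed square-integrable laws.

By the hypothesis and Chebyshev's inequality,

$$\mathsf E[D(x,w)\mid y]\le b\sqrt N+\sqrt{\operatorname{Var}(D(x,w)\mid y)/p}.$$

Replacing one coordinate at a time and using convexity shows that $\mathsf E[D(\hat x,\hat w)\mid y]\le\mathsf E[D(x,w)\mid y]$. The variance bound for $D(\hat x,\hat w)$ finishes the proof. ∎

*Proof of Proposition 1.* Choose $m$ with $t=t_m>0$ and $\mu:=e_m-\sqrt\alpha\,n(r,t)>0$, where $r=r_m$. Apply Lemma 2 to $H=H_m$ and $V=T-U_{r,t}$, with a small $\kappa$ that is fixed below in terms of $\alpha,t,\mu$ only. This gives $a,\hat X,\hat W$. The constant $\varepsilon$ is chosen last.

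*Step 1: a sublevel set.* Let $\mathcal E$ be the event that the program is $\varepsilon$-accurate and $\|A\|_{\rm op}\le2+\sqrt\alpha$. The second condition holds w.h.p. Suppose that $\Pr\mathcal E\ge4p>0$ along a subsequence. Then $\mathcal B=\{y:\Pr(\mathcal E\mid y)\ge2p\}$ has probability at least $2p$.

The optimal value $F^*$ is finite on $\mathcal E$. For $y\in\mathcal B$, let $F_0(y)$ be a median of $F^*$ given $y$ and $\mathcal E$, and put

$$K=\{(\xi,\omega):F(\xi,\omega;y)\le F_0(y)\}.$$

For other $y$, let $K$ be the whole space. On $\mathcal E\cap\{F^*\le F_0\}$, a minimizer and its residual form a point of $K$. So Lemma 3 applies with $b=(3+\sqrt\alpha)\sqrt\varepsilon$.

We claim that, for small enough $\varepsilon$, w.h.p.

$$D(\hat x,\hat w)\le a\kappa\sqrt N.\tag{17}$$

In case cvx this is immediate from Lemma 3.

In case lp, apply Lemma 3 to the pair $X,\hat W$. W.h.p. there is a point $(\xi,\omega)\in K$ within $2b\sqrt N$ of $(x,\hat w)$, and it satisfies $\|\xi\|_1\ge\|x\|_1-2bN$. For small $b$, w.h.p. the vector $(1-3b/\mathsf E|X|)\hat x$ has smaller $\ell_1$-norm than $\xi$. Substituting it for $\xi$ keeps the point in $K$. This gives (17) when $b$ is small.

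*Step 2: a distant feasible point.* Define

$$\Lambda(h,v)=\frac{\langle g_x,h^\perp\rangle}{\sqrt N}-\Big\|v+z\frac{\langle x,h\rangle}{\|x\|^2}-\frac{\|h^\perp\|}{\sqrt N}g_w\Big\|.$$

This function is positively homogeneous, and w.h.p. it is Lipschitz with a constant depending only on $\alpha$. For the samples $(h_0,v_0)$ of $(H,V)$, the law of large numbers gives

$$\frac{\langle x,h_0\rangle}N\to-t,\qquad\frac{\Lambda(h_0,v_0)}{\sqrt N}\to e_m-\sqrt\alpha\|V-T\|=\mu.$$

By (17) and Lemma 2, w.h.p. $K-(x,w)$ has a point within $(3+\sqrt\alpha)a\kappa\sqrt N$ of $a(h_0,v_0)$. Fix $\kappa$ small and a constant $R$ large. Then w.h.p. this point has $\Lambda>0$ and lies in the compact convex set

$$K'=\big\{(h,v)\in K-(x,w):\ \langle x,h\rangle\le-atN/2,\ \|(h,v)\|\le R\sqrt N\big\}.$$

The set $K'$ depends only on $(x,z,w)$. Condition on these vectors, with $K'$ nonempty. If no point of $K'$ satisfies $Ah+v=0$, separation gives

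$$\min_{\|u\|=1}\max_{(h,v)\in K'}\langle u,Ah+v\rangle<0.$$

Insert (2) and apply Gordon's inequality. The auxiliary min–max is at least $\max_{K'}\Lambda$, so the event has conditional probability at most $2\Pr\{\max_{K'}\Lambda\le0\mid x,z,w\}$. The expectation of this bound tends to zero.

Thus w.h.p. $K$ contains a point $(\xi,y-A\xi)$ with $\langle x,\xi-x\rangle\le-atN/2$. W.h.p. such a point satisfies $\|\xi-x\|\ge at\sqrt N/3$.

*Step 3: the contradiction.* Take also $\varepsilon<(at/3)^2$. The event $\{y\in\mathcal B\}\cap\mathcal E\cap\{F^*\ge F_0\}$ has probability at least $2p^2$. On it, the point from Step 2 is a minimizer, which contradicts $\varepsilon$-accuracy. ∎

### C. Attaining the Bound

**Lemma 4.** *Let $f$ and $\ell(\cdot\,;y)$ be finite convex functions on $\mathbb R$. Let $P\in L^2(X,G_x)$ and $U\in L^2(Z,W,G_w)$ satisfy $P\in\partial f(X)$, $U\in\partial\ell(W;Y)$ and*

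$$\mathsf EPX=\alpha\,\mathsf EUZ,\qquad\big\|\sqrt\alpha\|U\|G_x-P+(\mathsf EPX)X\big\|<\alpha\,\mathsf EUG_w.\tag{18}$$

*Then w.h.p. $x$ uniquely minimizes $\sum_i\ell((y-A\xi)_i;y_i)+\sum_jf(\xi_j)$.*

*Proof.* Let $U'$ be $U$ with $G_w$ replaced by $-G_w$. Since $\mathsf EUG_w>0$, the symmetric variable $(U'-U)Z$ takes both signs with positive probability. For small $\kappa>0$, put

$$U_\pm=U+\kappa(U'-U)\mathbf 1\{\pm(U'-U)Z<0\}.$$

Both variables lie in $\partial\ell(W;Y)$ and satisfy the strict inequality in (18). Moreover, $\pm(\mathsf EPX-\alpha\mathsf EU_\pm Z)>0$.

Moving from $x$ to $x+h$ increases the objective by at least

$$\Phi(h)=\max_{p,u}\{\langle p,h\rangle-\langle u,Ah\rangle\},$$

where $p_j\in\partial f(x_j)$ and $u_i\in\partial\ell(w_i;y_i)$. These compact ranges depend only on $(x,z,w)$. By (2), Gordon's auxiliary problem for $\min_{\|h\|=1}\Phi(h)$ is

$$\min_{\|h\|=1}\max_{p,u}\Big\{\langle p,h\rangle-\frac{\langle u,z\rangle\langle x,h\rangle}{\|x\|^2}-\frac{\|u\|\langle g_x,h^\perp\rangle}{\sqrt N}+\frac{\|h^\perp\|\langle g_w,u\rangle}{\sqrt N}\Big\}.$$

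Write $s=\langle x,h\rangle/\|x\|$. Take $p,u$ to be the samples of $P,U_\pm$, choosing the sign of $s$. Apply Cauchy–Schwarz to the terms in $h^\perp$, using $h^\perp\perp x$. Uniformly in $h$, the expression divided by $\sqrt N$ is at least

$$s(\mathsf EPX-\alpha\mathsf EU_\pm Z)+\|h^\perp\|\Big(\alpha\mathsf EU_\pm G_w-\big\|\sqrt\alpha\|U_\pm\|G_x-P+(\mathsf EPX)X\big\|\Big)-o_P(1).$$

Since $|s|+\|h^\perp\|\ge1$, this exceeds a positive constant w.h.p. Gordon's inequality now shows that w.h.p. $\Phi(h)>0$ for all $h\ne0$. ∎

*Proof of Proposition 2.* Let $m_1=\inf\{m:t_m\le0\}\in(0,\infty]$. For finite $m\le m_1$, define

$$U_m=\frac{U_{r_m,t_m}}{\sqrt\alpha\,n(r_m,t_m)},\qquad J(m)=\alpha\mathsf EU_mZ-(m+t_m).$$

The function $J$ is continuous. We show that it changes sign.

For very negative $m$, (3) gives $\tau_m=0$, so $r_m=1$ and $t_m=-m$. By (13), $J(m)\to\sqrt\alpha\,n(0,1)>0$ as $m\to-\infty$.

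If $m_1=\infty$, then $J(m)\le\sqrt\alpha-m$ is eventually negative. If $m_1<\infty$, then $t_{m_1}=0$, so $\mathsf E[U_{m_1}\mid Y]=0$. Comonotonicity gives $\mathsf EU_{m_1}Z=-\mathsf E\operatorname{Cov}(U_{m_1},W\mid Y)\le0$, and so $J(m_1)<0$. In either case $J$ has a zero below $m_1$, which solves (7).

Take any solution of (7) with $t_m>0$. The pair $P_m,U_m$ satisfies the equality in (18), and the norm in (18) equals $r_m$. By (13), (14) and $\alpha>\alpha_\bullet$,

$$r_m\,\alpha\mathsf EU_mG_w+t_m(m+t_m)=\sqrt\alpha\,n(r_m,t_m)>e_m=r_m^2+t_m(m+t_m).$$

Thus $\alpha\mathsf EU_mG_w>r_m$. The variables $U_m$ and $P_m$ are subgradients of the loss and penalty in (8), so Lemma 4 applies. ∎

### D. Unknown Noise Amplitudes

*Proof of Proposition 3.* Neither Section II-B nor Lemma 4 uses the Gaussian law of the noise amplitudes. Let $\tau_x,\tau_w>0$ minimize $\Delta_{\rho_x},\Delta_{\rho_w}$.

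Put $T_\theta=G_w\cos\theta+Z\sin\theta$. Let $U_\theta$ equal $\operatorname{clip}(T_\theta;-\tau_w,\tau_w)$ on $\{W=0\}$ and $\tau_w\operatorname{sign}W$ elsewhere. The equation $\Delta_{\rho_w}'(\tau_w)=0$ and rotation invariance give

$$\|U_\theta\|^2=\mathsf EU_\theta T_\theta=1-\delta_w,\qquad(\mathsf EU_\theta G_w,\mathsf EU_\theta Z)=(1-\delta_w)(\cos\theta,\sin\theta).$$

Set $\lambda_0=\tau_x\sqrt{\delta_x}$, and define $\theta_0\in(0,\pi/2)$ by $\sin\theta_0=\lambda_0\mathsf E|X|/\delta_x$. This is possible because $\delta_x>\rho_x\tau_x^2\ge\tau_x^2(\mathsf E|X|)^2$.

*Choice of frequency.* Let $\Psi(v)=\mathsf E[\operatorname{sign}(G)(|G|-\tau_w)_+\sin(vG)]$. Gaussian integration gives

$$\mathsf E[\sin(qY)(T_\theta-U_\theta)\mid W=w]=\begin{cases}e^{-q^2\cos^2\theta/2}\,\Psi(q\sin\theta),&w=0,\\ e^{-q^2/2}\big(q\sin\theta\cos(qw)-\tau_w\sin(q|w|)\big),&w\ne0.\end{cases}$$

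Up to a constant, $\Psi$ is the Fourier transform of $\operatorname{sign}(a)(|a|-\tau_w)_+\varphi(a)$, which has a corner. If $\Psi(v)$ were $O((1+|v|)e^{-v^2/2})$, that function would be smooth. Hence some $q>0$ satisfies

$$(1-\rho_w)|\Psi(q\sin\theta_0)|\,e^{q^2\sin^2\theta_0/2}>q+\tau_w.$$

For this $q$, the contribution of $W=0$ dominates whatever the noise law is. Take $\beta(y)=\pm\sin(qy)$, with the sign of $\Psi(q\sin\theta_0)$. There are then $c_0>0$ and a closed interval $\Theta\subset(0,\pi/2)$ around $\theta_0$ such that

$$\mathsf E\beta(Y)(T_\theta-U_\theta)\ge c_0\quad\text{for all }\theta\in\Theta\text{ and all noise laws of density }\rho_w.\tag{19}$$

*The certificate.* For small $\kappa>0$, take $\alpha=\alpha_0=\alpha_1-\kappa^2$, the loss $\tau_w|\omega|+\kappa\beta(y)\omega$, and the penalty $\lambda_0|\xi|$. After division by $\tau_w$, this is (9). Put

$$U=U_\theta+\kappa\beta(Y),\qquad\sigma=\sqrt\alpha\|U\|=\sqrt{\delta_x}+O(\kappa).$$

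Let $P$ equal $\operatorname{clip}(\sigma G_x;-\lambda_0,\lambda_0)$ on $\{X=0\}$ and $\lambda_0\operatorname{sign}X$ elsewhere. All error terms are uniform in $\theta\in\Theta$ and in the noise law.

The continuous function of $\theta$

$$\alpha\mathsf EUZ-\mathsf EPX=\delta_x(\sin\theta-\sin\theta_0)+O(\kappa)$$

has a zero in $\Theta$ when $\kappa$ is small. At this zero $\mathsf EUG_w>0$, and the inequality in (18) is equivalent to

$$\|\sigma G_x-P\|^2<\alpha^2\big[(\mathsf EUG_w)^2+(\mathsf EUZ)^2\big].$$

The left side is $\sigma^2\Delta_{\rho_x}(\lambda_0/\sigma)=\sigma^2(\delta_x+O(\kappa^2))$, because $\tau_x$ is an interior minimizer. By (19), the right side is at least

$$\alpha^2(\mathsf EUT_\theta)^2\ge\alpha\sigma^2\big(2\mathsf EUT_\theta-\|U\|^2\big)\ge\sigma^2\big(\delta_x+2c_0\alpha_1\kappa-O(\kappa^2)\big).$$

So a single small $\kappa$ gives (18) for every noise law, and Lemma 4 proves recovery.

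Program (9) belongs to case lp, so Proposition 1 gives $\alpha_{\rm lp}\le\alpha_0$. Propositions 1 and 2 together give $\alpha_{\rm cvx}\le\alpha_{\rm lp}$. ∎

### E. The Two Limits

Write $\mathsf E_c$ for expectation given $W\ne0$. Under it, $Y\sim\mathcal N(0,S^2)$, and $W$ given $Y$ is $\mathcal N(k^2Y,k^2)$. Put $p(Y)=Q(-kY)$. Then

$$\mathsf E_c[Z\mid Y]=\frac Y{S^2},\quad\operatorname{Cov}_c(Z,\mathbf 1\{W>0\}\mid Y)=-k\varphi(kY),\quad I=\mathsf E_c\frac{\varphi(kY)^2}{p(1-p)}.$$

The last integrand is at most one, by Cauchy–Schwarz applied to $\varphi(a)=\operatorname{Cov}(G,\mathbf 1\{G>a\})$. Hence $I\le1$, and dominated convergence gives $I\to0$ as $\nu\to\infty$.

*Proof of (10).* The variable $U_{r,t}$ is a function of $(Y,\operatorname{sign}W,G_w\mathbf 1\{W=0\})$. Conditioning $T$ on these variables in (13) gives

$$n(r,t)^2\le(1-\rho_w)(r^2+t^2)+\rho_wt^2(S^{-2}+k^2I).$$

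For a lower bound, test (13) with $b_\pm(y)=\pm L\mathbf 1\{|y|\le L\}$. The contribution of $\{W\neq0\}$ vanishes as $\nu\to\infty$. The contribution of $\{W=0\}$ tends to $(1-\rho_w)(r^2+t^2)$ as $L\to\infty$.

Thus $n^2\to1-\rho_w$ on the arc $r^2+t^2=1$, $r,t\ge0$. The convergence is uniform because $n$ is $1$-Lipschitz. Now (6), (14) and (15) give (10). ∎

*Proof of (11).* Put $\eta=1-\rho_w$. We first show that, for $s\ge0$,

$$\eta^{-2}n(1,\eta s)^2\longrightarrow \frac{s^2}{S^2}+I\,(S-ks)_+^2.\tag{20}$$

Write the slopes as $b_+=\eta(\beta+(1-p)d)$ and $b_-=\eta(\beta-pd)$, where $\beta$ and $d\ge0$ are functions of $Y$. The event $W\ne0$ contributes to $2\mathsf EUT-\|U\|^2$ exactly

$$(1-\eta)\eta^2\,\mathsf E_c\big[2s\beta Y/S^2-\beta^2-2ks\,d\,\varphi(kY)-d^2p(1-p)\big].$$

On $\{W=0\}$, we have $\mathsf E[UG_w\mid Y,W=0]\le\eta\,d\,\varphi(0)$ and $2\eta sUZ-U^2\le\eta^2s^2Z^2$. A change of Gaussian density gives $\varphi(0)\mathsf E\,d(Z)=S\,\mathsf E_c[d\,\varphi(kY)]$. So this event contributes at most

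$$2\eta^2S\,\mathsf E_c[d\,\varphi(kY)]+\eta^3s^2.$$

Pointwise maximization over $\beta$ and $d\ge0$ proves the upper bound in (20).

For the lower bound, take

$$\beta=\frac{sY}{S^2},\qquad d=\frac{(S-ks)_+\varphi(kY)}{p(1-p)}.$$

Both grow at most linearly in $Y$. On $\{W=0\}$, let $U=b_\pm$ according to the sign of $G_w$. The bound for that event is then attained up to $O(\eta^3)$, and (20) follows.

The functions $s\mapsto n(1,\eta s)/\eta$ are $1$-Lipschitz, and they are at least $s/S$ by (16). Their minima therefore converge as well:

$$\eta^{-2}\min_{t\ge0}n(1,t)^2\longrightarrow\frac{IS^2}{1+I\nu}=\frac1{c(\nu)}.\tag{21}$$

The minimum of the limit in (20) is attained at some $s^*>0$. Equations (12), (16) and (21) give $c(\nu)\le\pi/2$, and $I\le1$ gives $c(\nu)\ge1$.

In case cvx,

$$\alpha_{\rm cvx}=\sup_{m\in\mathbb R}\frac{(e_m/r_m)^2}{n(1,t_m/r_m)^2}.$$

As $m\to\infty$, (3) shows that

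$$\|H_m-G_x\mathbf 1\{X\ne0\}\|^2=\min_{\tau\ge0}\Big\{(1-\rho_x)\mathsf E(|G|-\tau)_+^2+\mathsf E\big[(\tau-m|X|)_+^2;X\ne0\big]\Big\}\to0.$$

Hence $(e_m/r_m)^2\to\rho_x$ and $t_m/r_m\to0$.

Fix a large $m_2$. For $m\le m_2$, $t_m$ is bounded away from zero, since it is continuous, positive and tends to infinity as $m\to-\infty$. The corresponding terms of the supremum are at most $S^2/t_m^2$ by (16), which is negligible against $\eta^{-2}$.

For $m>m_2$, the numerator is close to $\rho_x$. By continuity, $t_m/r_m$ takes every sufficiently small positive value there, including $\eta s^*$. Applying (20) and (21), and then letting $m_2\to\infty$, proves (11). ∎
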